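\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}\newcommand{\vc}{\bs{c}}
\newcommand{\ve}{\bs{e}}\newcommand{\vh}{\bs{h}}\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}\newcommand{\vo}{\bs{0}}
\newcommand{\mA}{\bs{A}}\newcommand{\mC}{\bs{C}}\newcommand{\mI}{\bs{I}}
\newcommand{\mR}{\bs{R}}\newcommand{\mT}{\bs{T}}
\newcommand{\bmu}{\bs{\mu}}\newcommand{\bbeta}{\bs{\beta}}
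\newcommand{\bd}{\bs{\delta}}\newcommand{\bth}{\bs{\theta}}\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bS}{\bs{\Sigma}}\newcommand{\bG}{\bs{\Gamma}}
\newcommand{\bGb}{{\bar{\bs{\Gamma}}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\disc}{disc}
\title{\textbf{LIMIT: Nearly Optimal Estimation with Adversarially Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a subpolynomial factor, how accurately the mean and the regression coefficients of a normal model with an arbitrary covariance matrix can be estimated when an adversary erases or overwrites an $\eta$ fraction of every column of the data. The known bounds for the mean are as much as $\sqrt d$ apart in dimension $d$, and sharp bounds for regression were available only for isotropic features. Our answer is given by a convex program, which imputes a linear score under every missing pattern and surrounds it with an interval. We build an estimator on these intervals, and show that no estimator improves on it against an adversary whose budget is larger by $(d/\eta)^{o(1)}$ times the logarithm of the signal-to-noise ratio. Nothing depends on the condition number of the covariance matrix.

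The lower bound rests on a coupling theorem. If a sub-Gaussian random vector is rarely nonzero in each coordinate, then a Gaussian can be shifted by the mean of that vector while rarely changing each coordinate.
\end{abstract}

\section{Introduction}

Entries of a dataset often go missing because of their values: respondents withhold extreme answers, and sensors fail under extreme loads. Such data are missing not at random in the terminology of Rubin \cite{rubin}. When the mechanism is unknown, a natural model lets an adversary read the data and erase, or overwrite, an $\eta$ fraction of each column. This is a worst-case form of cellwise contamination \cite{alqallaf}. The estimation error then stays positive however many samples are collected, and the basic problem is to find its optimal value.

For the mean of $\cN(\bmu,\bG)$ in $\R^d$, this problem was studied by Liu, Park, Rekatsinas and Tzamos \cite{liu}. In Mahalanobis norm, they prove an upper bound of order $\eta d$ and a lower bound of order $\eta\disc(\bG^{-1})$, where the discrepancy $\disc(\bG^{-1})$ can be as small as $\sqrt d$. They point out the gap and leave it unresolved. More recently, Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{ddklp} found the optimal error of linear regression up to constants, in essentially all regimes, for features with identity covariance. Other recent work \cite{ma,verchand} concerns realizable contamination, which is a different model. To our knowledge, neither the mean nor the regression problem has been solved for general correlated data. The difficulty is that correlation works in both directions. It helps the statistician to reconstruct an entry, and it helps the adversary to make small changes add up.

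A way to account for correlation comes from robust optimization. In the RIGID method of Aghasi, Feizollahi and Ghadimi \cite{rigid}, only the contribution of the missing entries to a linear score is modeled. That contribution is imputed linearly and placed in an interval, whose width depends on the coefficients and on the missing pattern. The loss is then evaluated at the worst point of the interval. This was proposed as a way to train a regression model, and neither adversarial erasures nor lower bounds are considered in \cite{rigid}. We show that the same construction, once its imputations and widths are optimized, describes the power of the adversary.

We make three contributions. First, we introduce a norm, the \emph{imputation radius}, and an estimator whose error is controlled by it. Second, we prove a converse for every covariance matrix, which loses a factor $(d/\eta)^{o(1)}$ in the budget and a logarithm of the signal-to-noise ratio. Third, we deduce the optimal errors for the mean and for regression to this precision. Examples show that the lower bound of \cite{liu}, and the unoptimized widths of \cite{rigid}, can each miss the answer by a power of $d$.

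Section~\ref{sec:PS} sets up the model and defines the imputation radius. The estimator is described in Section~\ref{sec:method} and the converse in Section~\ref{sec:adv}. Section~\ref{sec:est} derives the optimal errors, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:conc} lists what remains open. The main proofs are in the Appendix, and the shorter ones in the Supplementary Material.

\paragraph{Notation.} Bold letters stand for vectors and matrices, and $[d]=\{1,\ldots,d\}$. Index sets in subscripts select entries. We write $\|\vb\|_\bG^2=\vb^\top\bG\vb$, and $\bG/\bG_{M^cM^c}$ for the Schur complement, which is the conditional covariance of the entries in $M$ given the others. The letter $C$ denotes a universal constant, and
\begin{equation}\label{eq:Q}
Q=\exp\big(C\sqrt{\log N\,\log\log N}\big)=N^{o(1)},\qquad N=16d/\eta .
\end{equation}
The value of $C$, including the one inside $Q$, may change between statements.

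\section{Problem Statement}\label{sec:PS}

Let the rows $\vx_1,\ldots,\vx_n\in\R^d$ of a table be independent draws from $P=\cN(\bmu,\bG)$, where $\bG\succ\vo$. For $\eta\in(0,1]$, an \emph{$\eta$-adversary} knows $P$, reads the table, and erases or overwrites at most $\eta n$ entries in each column, possibly at random. A budget above one is read as one. Linear regression is the case $d=p+1$, in which each row is a pair $(\vx,y)$ with
\begin{equation}\label{eq:reg}
y=\vx^\top\bbeta+\epsilon,\qquad \vx\sim\cN(\vo,\bS),\qquad \epsilon\sim\cN(0,\sigma^2)\text{ independent of }\vx .
\end{equation}

As in \cite{liu,ddklp}, lower bounds come from the distance
\[
\sD(P,P')=\inf\Big\{\max_{j\in[d]}\PP(x_j\neq x_j'):\ \vx\sim P,\ \vx'\sim P'\Big\},
\]
where the infimum is over couplings. We call $P$ and $P'$ \emph{$\eta$-confusable} if $\sD(P,P')<\eta/2$. In that case an adversary can draw a partner for each row from the coupling and erase the entries where the two disagree, provided the budget allows it. By the Chernoff bound, the observed tables under $P$ and $P'$ then coincide with probability at least $1-de^{-\eta n/6}$. Hence, for $n\geq 6\eta^{-1}\log(4d)$, no estimator has error below half the distance between their parameters with probability $3/4$ under both models. Our lower bounds thus use only erasures, while our upper bounds also allow overwriting.

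Now consider a score $\vb^\top\vz$, where $\vz\sim\cN(\vo,\bG)$ and the entries in $M\subseteq[d]$ are missing. A linear imputation of the score has the form $(\vb-\vu^M)^\top\vz$, where $\vu^M$ agrees with $\vb$ on $M$. Its error is $\vz^\top\vu^M$. RIGID imputes by the conditional mean, and uses an interval whose half-width is a multiple of $\|\vb_M\|_{\bG/\bG_{M^cM^c}}$. Since our adversary picks $M$ after seeing $\vz$, we leave the imputations free, and use half-widths $\gamma(M)=\sum_{j\in M}\gamma_j$ with free weights $\gamma_j\geq0$. In the worst case over patterns, the true score leaves its interval by
\begin{equation}\label{eq:g}
g(\vz)=\max_{M\subseteq[d]}\big(|\vz^\top\vu^M|-\gamma(M)\big).
\end{equation}
This function is even and convex, and the pattern $M=\emptyset$ shows that it is nonnegative. Under any $\eta$-adversary, the average half-width is at most $\eta\sum_j\gamma_j$. We define the \emph{imputation radius} by the convex program
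\begin{equation}\label{eq:R}
\cR_\bG(\vb;\eta)=\inf\Big\{\eta\sum_{j=1}^d\gamma_j+\EE g(\vz):\ \gamma_j\geq0,\ \ \vu^M_M=\vb_M\text{ for all }M\Big\}.
\end{equation}
The argument $\eta$ is dropped when it is clear.

To describe the dual program, consider a random pattern $M$ and a random sign $S$, jointly distributed with $\vz$, such that
\begin{equation}\label{eq:K}
\PP(j\in M)\leq\eta\ \text{ for all }j,\qquad \EE[S\vz\mid M]\text{ is supported on }M .
\end{equation}
Let $\cK_\bG=\cK_\bG(\eta)$ be the set of all vectors $\EE[S\vz]$ obtained in this way.

\begin{proposition}\label{prop:R}
The imputation radius has the following properties.
\begin{itemize}
\item[(a)] The set $\cK_\bG$ is compact, convex and symmetric, and $\cR_\bG(\vb)=\max_{\va\in\cK_\bG}\vb^\top\va$.
\item[(b)] For every random pattern $M$ with $\PP(j\in M)\leq\eta$ for all $j$,
\[
\sqrt{\tfrac2\pi}\;\EE\|\vb_M\|_{\bG/\bG_{M^cM^c}}\leq\cR_\bG(\vb)\leq\eta\Big(1+\sqrt{2\log\tfrac1\eta}\Big)\sum_{j=1}^d\min\big(|b_j|\Gamma_{jj}^{1/2},\|\vb\|_\bG\big).
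\]
\item[(c)] $\cR_\bG$ is a norm with $\frac\eta2\|\vb\|_\bG\leq\cR_\bG(\vb)\leq\|\vb\|_\bG$. If $\bG\preceq\lambda^2\bG'$ with $\lambda>0$, then $\cR_\bG\leq\lambda\cR_{\bG'}$. For $\lambda\geq1$, we have $\cR_\bG(\vb;\eta/\lambda)\leq\cR_\bG(\vb;\eta)\leq\lambda\cR_\bG(\vb;\eta/\lambda)$.
\end{itemize}
\end{proposition}
\begin{proof}
The argument is in \S~\ref{pf:R} of the Supplementary Material.
\end{proof}

\section{The Estimation Method}\label{sec:method}

Two models can be told apart if the laws of some score differ by more than its imputation radius. For $P=\cN(\bmu,\bG)$ and $P'=\cN(\bmu',\bG')$, set
\[
\bd=\bmu'-\bmu,\qquad \bGb=\bG+\bG'+\bd\bd^\top,
\]
and define their \emph{separation} as
\begin{equation}\label{eq:Lambda}
\Lambda(P,P')=\max_{\vb\neq\vo}\ \frac{|\vb^\top\bd|+\big|\|\vb\|_\bG-\|\vb\|_{\bG'}\big|}{\cR_\bGb(\vb;\eta)}.
\end{equation}
We work under two assumptions:
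\begin{itemize}
\item[A.1] The true model lies in a known family $\cP$ of nondegenerate normal laws, and $\bGb\preceq\kappa\bG$ for all $P,P'\in\cP$.
\item[A.2] The sample size satisfies $n\geq Cd^2\eta^{-2}\log(\kappa d/\eta)$.
\end{itemize}
The parameter $\kappa\geq2$ compares members of $\cP$ with each other. It plays the role of a signal-to-noise ratio, and places no restriction on the condition number of $\bG$.

Our estimator uses linear imputation with interval tests (LIMIT). Choose a smallest set $\cP_n\subseteq\cP$ such that every $P\in\cP$ has a neighbor $P_0=\cN(\bmu_0,\bG_0)\in\cP_n$ with
\begin{equation}\label{eq:net}
\|\bmu_0-\bmu\|_{\bG^{-1}}\leq n^{-2},\qquad\|\bG^{-1/2}\bG_0\bG^{-1/2}-\mI\|_F\leq n^{-2}.
\end{equation}
For each unordered pair $\{P,P'\}$ in $\cP_n$, fix a maximizer $\vb$ of \eqref{eq:Lambda} with $\cR_\bGb(\vb)=1$. Fix also a feasible point of \eqref{eq:R}, for the covariance $\bGb$, with objective value at most $2$. Let $g$ be its function \eqref{eq:g}, and let $\vc=(\bmu+\bmu')/2$. A complete table \emph{fits} $P$ if, for every other $P'\in\cP_n$, the row averages of
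\begin{equation}\label{eq:tests}
g(\vx-\vc),\qquad\vb^\top\vx,\qquad|\vb^\top(\vx-\bmu)|
\end{equation}
are within $1$ of their expectations under $P$. LIMIT returns any $\hat P\in\cP_n$ that is fitted by some complete table differing from the observed one in at most $\eta n$ entries per column. Erased entries count as differences. If there is no such model, the output is arbitrary.

\begin{theorem}\label{th:est}
Assume A.1 and A.2. For every $P\in\cP$ and every $\eta$-adversary, the output of LIMIT satisfies $\Lambda(P,\hat P)\leq100$ with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
The argument is in \S~\ref{pf:est} of the Appendix.
\end{proof}

\section{Notes on the Power of the Adversary}\label{sec:adv}

LIMIT compares two models through a single score, and imputes that score linearly. To show that nonlinear methods cannot do much better, we must construct couplings. The dual condition \eqref{eq:K} gives much less than a coupling, since it constrains only the first moments within each pattern. The next theorem says that this is nearly enough.

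\begin{theorem}\label{th:shift}
Let $\vv$ be a finitely supported random vector in $\R^d$ with $\PP(v_j\neq0)\leq\eta$ for all $j$. Suppose that
\[
\EE\exp\big(\bth^\top(\vv-\EE\vv)\big)\leq\exp\big(\|\bth\|_\bG^2/2\big)\quad\text{for all }\bth\in\R^d .
\]
Then $\sD\big(\cN(\vo,\bG),\cN(\EE\vv,\bG)\big)\leq Q\eta$.
\end{theorem}
\begin{proof}
The argument is in \S~\ref{pf:shift} of the Appendix.
\end{proof}

Adding $\vv$ to a Gaussian produces the right mean, but the sum may be far from Gaussian. We would like to write $\vv-\EE\vv$ as a difference of two Gaussian vectors. Hua, Song and Tudose \cite{hst} proved that, after scaling by a constant, three Gaussian vectors suffice, and they note that two do not. We avoid this obstacle by adding several copies of $\vv$, with weights chosen so that the non-Gaussian effects cancel.

Changes of covariance can be assembled from random shifts. This leads to our main result, which compares the coupling distance with the separation in both directions.

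\begin{theorem}\label{th:main}
Let $P$ and $P'$ be nondegenerate normal laws on $\R^d$.
\begin{itemize}
\item[(a)] If $\sD(P,P')\leq\eta$, then $\Lambda(P,P')\leq8$.
\item[(b)] If $\bG'-\bG$ has rank $k$, $\bGb\preceq\kappa\bG$ and $\bGb\preceq\kappa\bG'$, then
\[
\sD(P,P')\leq\big(1+\Lambda(P,P')\big)(1+k)^5\,Q\,\eta\log\kappa .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The argument is in \S~\ref{pf:main} of the Appendix.
\end{proof}

The rank is zero for a change of mean, and at most two for a change of regression coefficients. In these problems, therefore, every model that Theorem~\ref{th:est} fails to exclude is confusable with the truth at a slightly larger budget.

\section{Estimation of the Mean and the Regression Coefficients}\label{sec:est}

We begin with a known, arbitrary covariance. Fix $B\geq2$, and consider the following two problems.
\begin{itemize}
\item[--] \emph{Mean.} The matrix $\bG$ is known, and $\bmu$ lies in a set $\Theta\subseteq\{\|\bmu\|_{\bG^{-1}}\leq B\}$. Two means with difference $\bd$ are \emph{compatible} if
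\[
|\vb^\top\bd|\leq100\,\cR_{2\bG+\bd\bd^\top}(\vb;\eta)\quad\text{for all }\vb\in\R^d .
\]
\item[--] \emph{Regression.} In \eqref{eq:reg}, $\bS\succ\vo$ and $\sigma>0$ are known, and $\bbeta$ lies in a set $\Theta\subseteq\{\|\bbeta\|_\bS\leq B\sigma\}$. Let $\bG_\bbeta$ be the covariance of $(\vx,y)$. The vectors $\bbeta$ and $\bbeta'$ are \emph{compatible} if, for all $\bth\in\R^p$,
\[
\Big|\sqrt{\sigma^2+\|\bth-\bbeta\|_\bS^2}-\sqrt{\sigma^2+\|\bth-\bbeta'\|_\bS^2}\Big|\leq100\,\cR_{\bG_\bbeta+\bG_{\bbeta'}}\big((-\bth,1);\eta\big).
\]
\end{itemize}
The second condition compares the size of a residual $y-\vx^\top\bth$ with the uncertainty that missing entries cause in it. These are the two terms of the RIGID loss.

Fix any seminorm as the loss. Let $\Omega(\eta)$ be the supremum of the distance between compatible members of $\Theta$. Let the minimax error $\mathcal E(\eta)$ be the infimum of those $t$ for which some estimator has error at most $t$ with probability at least $3/4$, for every parameter in $\Theta$ and every $\eta$-adversary.

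\begin{theorem}\label{th:minimax}
In both problems, for every $\eta\in(0,1]$ and every $n\geq Cd^2\eta^{-2}\log(Bd/\eta)$,
\[
\mathcal E(\eta)\ \leq\ \Omega(\eta)\ \leq\ 2\,\mathcal E(Q\eta\log B).
\]
The first inequality is achieved by LIMIT, and the second holds even if the adversary only erases.
\end{theorem}
\begin{proof}
The argument is in \S~\ref{pf:minimax} of the Supplementary Material.
\end{proof}

When the error is small compared with the noise, the answer is simpler, and the covariance need not be known. Define
\[
r=\max\{\cR_\bG(\vb;\eta):\ \|\vb\|_\bG\leq1\}.
\]

\begin{theorem}\label{th:local}
Let $P=\cN(\bmu,\bG)$ have $r\leq1/800$. Let $\hat P=\cN(\hat\bmu,\hat\bG)$ satisfy $\Lambda(P,\hat P)\leq100$, as in Theorem~\ref{th:est}.
\begin{itemize}
\item[(a)] For every $\vb$, we have $|\vb^\top(\hat\bmu-\bmu)|\leq400\,\cR_\bG(\vb)$. Conversely, for every $\vb$ some $\cN(\bmu',\bG)$ is $\eta$-confusable with $P$ and has $\vb^\top(\bmu'-\bmu)\geq\cR_\bG(\vb)/Q$.
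\item[(b)] Let $P$ be the regression model \eqref{eq:reg}, and let $\hat\bbeta$ be the regression vector of $\hat P$. Then $\|\hat\bbeta-\bbeta\|_\bS\leq4000\,\sigma r$. Conversely, some regression model with joint covariance $\bG/2\preceq\bG'\preceq2\bG$ is $\eta$-confusable with $P$ and has $\|\bbeta'-\bbeta\|_\bS\geq\sigma r/Q$.
\end{itemize}
\end{theorem}
\begin{proof}
The argument is in \S~\ref{pf:local} of the Supplementary Material.
\end{proof}

In this regime, up to the factor $Q$, the optimal error for $\vb^\top\bmu$ is the imputation radius of $\vb$. The optimal Mahalanobis error, which is the quantity studied in \cite{liu}, is $r$. The optimal prediction error of regression with unknown $\bS$ and $\sigma$ is $\sigma r$.

\section{Examples and Discussions}\label{sec:ex}

We first relate $r$ to the earlier bounds. Write $\varsigma_j=(\bG^{-1})_{jj}^{-1/2}$ for the conditional standard deviation of entry $j$. The discrepancy of \cite{liu} is $\disc(\bG^{-1})=\max\{\|\bd\|_{\bG^{-1}}:|\delta_j|\leq\varsigma_j\text{ for all }j\}$.

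\begin{proposition}\label{prop:ex}
Suppose that $r\leq1/800$.
\begin{itemize}
\item[(a)] We have $\cR_\bG(\vb)\geq\frac{\eta}{32}\sum_j\varsigma_j|b_j|$ for all $\vb$, and hence $r\geq\frac{\eta}{32}\disc(\bG^{-1})$.
\item[(b)] For the model \eqref{eq:reg} with $\bS=\mI$, let $r_0=\eta\big(\sqrt p+\sum_j\min(1,|\beta_j|/\sigma)\big)$. Then $r_0/C\leq r\leq Cr_0\sqrt{\log(e/\eta)}$.
\end{itemize}
\end{proposition}
\begin{proof}
The argument is in \S~\ref{pf:ex} of the Supplementary Material.
\end{proof}

The largest value of $\sigma r_0$ for a given $\|\bbeta\|\geq\sigma$ has order $\eta\min(p\sigma,\sqrt p\|\bbeta\|)$. This agrees with the rate of \cite{ddklp} for small $\eta$.

Our first example shows that the discrepancy can be too small by the full factor $\sqrt d$. Let $d=2m$ and $\eta=m^{-2}$, with $m$ large, so that $r\leq1/800$ by Proposition~\ref{prop:R}(b). Let $\vx=(\vy,\vy+\varepsilon\bxi)$, where $\vy\sim\cN(\vo,(\mI+\bs1\bs1^\top)^{-1})$ and $\bxi\sim\cN(\vo,\mI)$ are independent. As $\varepsilon\to0$, the precision matrix rescaled to unit diagonal tends to $\left[\begin{smallmatrix}\mI&-\mI\\-\mI&\mI\end{smallmatrix}\right]$, so $\disc(\bG^{-1})\to2\sqrt m$. Now take $\vb=(\bs1,\vo)$, for which $\|\vb\|_\bG\leq1$. Use each pattern $\{j,m+j\}$ with probability $\eta$, and the empty pattern otherwise. The conditional variance of $y_j$ is $1/2$, so Proposition~\ref{prop:R}(b) gives $r\geq\eta m/\sqrt\pi$. The optimal Mahalanobis error is therefore $\eta d^{1\pm o(1)}$.

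Our second example shows that the conditional widths of RIGID are also insufficient, even when all patterns are allowed. Let $d=2m^2$ and $\eta=1/m$. Split the coordinates into $m$ signal groups and $m$ check groups, each of size $m$. Take an $m\times d$ matrix in which any $m$ columns are independent, multiply its check columns by a large number $T$, and call the result $\bs H$. Let $\bs\Pi$ be the orthogonal projection onto $\ker\bs H$, let $\bG=\bs\Pi+\varepsilon\mI$ with $0<\varepsilon\leq1$, and let $\vb$ be the indicator of the signal coordinates.

To form $\vv$, place a one at an independent uniform position in each signal group. Then fill one uniformly chosen check group so that $\bs H\vv=\vo$. By Hoeffding's lemma, the centered signal part is sub-Gaussian with variance proxy $\mI/2$. The check part has norm $O(1/T)$, and $\vv=\bs\Pi\vv$. Theorem~\ref{th:shift} thus applies for large $T$. Since $\vb^\top\EE\vv=m$, the error for $\vb^\top\bmu$ is at least $m/2$ at the budget $3Q\eta$.

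In contrast, for $|M|\leq m$ the matrix $(\mI-\bs\Pi)_{MM}$ is positive definite, so the conditional covariance $((\bG^{-1})_{MM})^{-1}$ vanishes as $\varepsilon\to0$. For $|M|>m$, the conditional width is at most $\sqrt{2|M|}\leq|M|\sqrt{2/m}$. At the same budget we have $\EE|M|\leq6Qm$, so for small $\varepsilon$ the expected width is $O(Q\sqrt m)$ under every law of $M$. It falls short of the true error by $d^{1/4-o(1)}$.

\section{Concluding Remarks}\label{sec:conc}

Placing an interval around a linearly imputed score is nearly the best that can be done against adversarial missingness in a normal model. This yields the optimal errors for the mean and for regression, for every covariance matrix, up to subpolynomial factors. For isotropic features and known covariance, the constant-factor bounds of \cite{ddklp} remain sharper, and they also cover $\sigma=0$.

Several questions remain. We do not know whether $Q$ can be replaced by a power of $\log(d/\eta)$, or whether the factor $\log B$ in Theorem~\ref{th:minimax} is needed. With an unknown covariance, our bounds match only when $r\leq1/800$. Finally, the results are statistical. The program \eqref{eq:R} has exponentially many variables, and we make no claim that LIMIT can be computed efficiently.

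\section{Appendix}

We use the following standard facts. For a probability vector $w$ on $[d]$, let $\sD_w$ be the optimal transport cost for the lower semicontinuous cost $\sum_jw_j1_{x_j\neq x_j'}$. The vectors of disagreement probabilities of couplings form a bounded convex set, so $\sD=\sup_w\sD_w$ by the minimax theorem.

Both $\sD_w$ and $\sD$ satisfy the triangle inequality, by gluing couplings, and are at most the total variation distance. They are unchanged by a common translation or nonzero scalar multiplication. They are convex under mixing, in the sense that $\sD_w(\int P_t\,d\lambda,\int P_t'\,d\lambda)\leq\int\sD_w(P_t,P_t')\,d\lambda$ for a probability measure $\lambda$ \cite[Theorem 4.8]{villani}. In particular, they do not increase under a common convolution. We apply them to random vectors through their laws.

If the two norms in \eqref{eq:net} are at most $t\leq1/2$, then
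\begin{equation}\label{eq:KL}
\mathrm{KL}(P_0\,\|\,P)\leq t^2,
\end{equation}
because $x-\log(1+x)\leq x^2$ for $x\geq-1/2$. Finally, by Jensen's inequality, the expectation of a convex function of a centered Gaussian is nondecreasing in its covariance.

\subsection{Proof of Theorem \ref{th:est}}\label{pf:est}

The proof uses one lemma, which is verified at the end of this subsection.

\begin{lemma}\label{lem:g}
Let $g$ come from a feasible point of \eqref{eq:R} for $\vb$. Let $P,P'$ be normal laws, and let $\vc=(\bmu+\bmu')/2$. If two vectors $\vx,\vx'$ agree outside $M$, then
\[
|\vb^\top(\vx-\vx')|\leq g(\vx-\vc)+g(\vx'-\vc)+2\gamma(M).
\]
Moreover, if $\vx\sim P$ or $\vx\sim P'$, then $\EE g(\vx-\vc)\leq\EE g(\vz)$ for $\vz\sim\cN(\vo,\bGb)$.
\end{lemma}

To bound the size of $\cP_n$, make an affine change of variables that turns one member of $\cP$ into $\cN(\vo,\mI)$. By A.1, all means then have norm at most $\sqrt\kappa$, and all covariances lie between $\kappa^{-1}\mI$ and $\kappa\mI$. A Euclidean net of the parameters with radius $1/(\kappa n^2)$ satisfies \eqref{eq:net}. Hence $|\cP_n|\leq(\kappa dn)^{Cd^2}$.

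For each pair in $\cP_n$, the chosen feasible point obeys
\[
\sqrt{2/\pi}\,\|\vu^M\|_\bGb\leq\EE g(\vz)+\gamma(M)\leq2/\eta .
\]
Since $\vu^{[d]}=\vb$, all three functions in \eqref{eq:tests} are $(3/\eta)$-Lipschitz in the whitened coordinates of either model. Let $P_0$ be the neighbor of the true model. By Gaussian concentration, a table drawn from $P_0$ fails to fit $P_0$ with probability at most $6|\cP_n|e^{-n\eta^2/18}$. This is at most $1/(2n)$ by A.2. By \eqref{eq:KL} and Pinsker's inequality, tables drawn from $P$ and $P_0$ are within $1/(2n)$ in total variation. Thus the clean table fits $P_0$ with probability at least $1-1/n$.

On this event, LIMIT returns some $\hat P$ fitted by a table $(\hat\vx_i)$ that differs from the clean table in at most $2\eta n$ entries per column. If $\hat P\neq P_0$, apply Lemma~\ref{lem:g} with the objects fixed for the pair $\{P_0,\hat P\}$. It gives
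\[
\frac1n\sum_{i=1}^n|\vb^\top(\vx_i-\hat\vx_i)|\leq2\big(\EE g(\vz)+1\big)+4\eta\sum_j\gamma_j\leq10 .
\]
The second and third tests in \eqref{eq:tests} now yield
\[
|\vb^\top(\hat\bmu-\bmu_0)|\leq12,\qquad\sqrt{2/\pi}\,\big|\|\vb\|_{\bG_0}-\|\vb\|_{\hat\bG}\big|\leq10+12+2 .
\]
Therefore $\Lambda(P_0,\hat P)\leq43$, which also holds if $\hat P=P_0$.

It remains to replace $P_0$ by $P$. Let $\bGb$ now belong to the pair $(P,\hat P)$. By \eqref{eq:net}, the corresponding matrix of $(P_0,\hat P)$ is at most $4\bGb$. For every $\vb$, the two numerators in \eqref{eq:Lambda} differ by at most $2n^{-2}\|\vb\|_\bG\leq\cR_\bGb(\vb)$. Proposition~\ref{prop:R}(c) gives $\Lambda(P,\hat P)\leq2\cdot43+1\leq100$.

\subsubsection{Proof of Lemma \ref{lem:g}}

The first claim follows from $\vb^\top(\vx-\vx')=(\vx-\vc)^\top\vu^M-(\vx'-\vc)^\top\vu^M$ and \eqref{eq:g}.

For the second, take $\vx\sim P$ and write $\vx-\vc=\bxi-\bd/2$ with $\bxi\sim\cN(\vo,\bG)$. Let $\zeta$ be an independent standard normal variable with sign $S$. Since $g$ is even, $\EE g(\vx-\vc)=\EE g(\bxi+S\bd/2)$. Since $S=\sqrt{\pi/2}\,\EE[\zeta\mid S]$, Jensen's inequality bounds this by $\EE g(\bxi+\sqrt{\pi/8}\,\zeta\bd)$. The last argument is a centered Gaussian with covariance at most $\bGb$. The case of $P'$ is symmetric.

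\subsection{Proof of Theorem \ref{th:shift}}\label{pf:shift}

Fix a probability vector $w$. It suffices to prove the bound for $\sD_w$. In this subsection, norms and gradients refer to the inner product $\va^\top\bG^{-1}\va'$. For this inner product $\vz\sim\cN(\vo,\bG)$ is a standard Gaussian, and we take it independent of everything else. For an integer $L\geq1$, set
\[
A=(\sqrt d/\eta)^{1/L},\qquad\tau=2A,\qquad\nu=4\sqrt L\,A\tau,
\]
and define the cost of a shift by
\[
\rho(\va)=\sup_{|t|\leq1}\sD_w(\nu\vz,\ \nu\vz+t\va).
\]
The function $\rho$ is subadditive, and $\rho(t\va)\leq\rho(\va)$ for $|t|\leq1$. Hence $\rho(\lambda\va)\leq\lceil\lambda\rceil\rho(\va)$ for $\lambda>0$. The identity coupling and the total variation bound give
\begin{equation}\label{eq:rho}
\rho(\va)\leq\sum_jw_j1_{a_j\neq0},\qquad\rho(\va)\leq\|\va\|/\nu\leq\|\va\| .
\end{equation}

We want a form of Jensen's inequality for $\rho$, although $\rho$ is not convex. Write $\Var(\vv)=\EE\|\vv-\EE\vv\|^2$. Call a finitely supported random vector $\vv$ \emph{regular} if $\vy=\vv+\tau\vz$ satisfies the Poincar\'e inequality
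\begin{equation}\label{eq:poinc}
\Var\phi(\vy)\leq2\tau^2\,\EE\|\nabla\phi(\vy)\|^2
\end{equation}
for all smooth $\phi$ with bounded gradient. The next two lemmas are proved after the main argument.

\begin{lemma}\label{lem:dec}
For every finitely supported $\vv$, there is a finite-valued random variable $\omega$ such that $\vv$ is regular conditionally on each value of $\omega$, and the mutual information satisfies $I(\vv;\omega)\leq\Var(\vv)/\tau^2$.
\end{lemma}

\begin{lemma}\label{lem:jensen}
If $\vv$ is regular, then $\rho(\EE\vv)\leq288L^3\big(\EE\rho(\vv)+\eta\big)$.
\end{lemma}

Let $\vv_0=\vv$ and $\bd=\EE\vv$. Given $\vv_i$, take $\omega_i$ from Lemma~\ref{lem:dec} and put $\vv_{i+1}=\EE[\vv_i\mid\omega_i]$. Every $\vv_i$ is finitely supported and has mean $\bd$. By Jensen's inequality, it inherits the sub-Gaussian bound. The Donsker--Varadhan formula then shows that a law with relative entropy $h$ from that of $\vv_i$ has its mean within $\sqrt{2h}$ of $\bd$. Averaging over $\omega_i$ gives
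\[
\Var(\vv_{i+1})\leq2I(\vv_i;\omega_i)\leq\Var(\vv_i)/A^2 .
\]
Since $\Var(\vv_0)\leq d$, we obtain $\EE\|\vv_L-\bd\|\leq\sqrt d\,A^{-L}=\eta$.

Next, \eqref{eq:rho} gives $\EE\rho(\vv_0)\leq\eta$. Applying Lemma~\ref{lem:jensen} conditionally on $\omega_i$ gives
\[
\EE\rho(\vv_{i+1})\leq288L^3\big(\EE\rho(\vv_i)+\eta\big).
\]
By induction, $\EE\rho(\vv_L)\leq(576L^3)^L\eta$. Subadditivity and \eqref{eq:rho} imply
\[
\rho(\bd)\leq\EE\rho(\vv_L)+\EE\|\vv_L-\bd\|\leq2(576L^3)^L\eta .
\]
Finally, by scale invariance,
\[
\sD_w(\vz,\vz+\bd)\leq\rho(\nu\bd)\leq\lceil\nu\rceil\rho(\bd)\leq18\sqrt L\,(d/\eta^2)^{1/L}(576L^3)^L\,\eta .
\]
For $L=\lceil\sqrt{\log N/\log\log N}\rceil$, the right side is at most $Q\eta$.

\subsubsection{Proof of Lemma \ref{lem:dec}}

Decompositions into concentrated measures at a small information cost appear in \cite{austin,elalaoui}. The link used below between convex envelopes of entropy differences and maximal correlation is taken from \cite{agkn}.

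For a law $\pi$ on the support of $\vv$, define
\[
\Psi(\pi)=h\big(\pi*\mathrm{law}(\tau\vz)\big)-\tfrac12H(\pi),
\]
where $h$ is differential entropy and $H$ is Shannon entropy. Among all finite mixture representations $\mathrm{law}(\vv)=\sum_\omega\lambda_\omega\pi_\omega$ with positive weights, choose one that minimizes $\sum_\omega\lambda_\omega\Psi(\pi_\omega)$. A minimizer exists because $\Psi$ is continuous on a simplex, so the convex hull of its graph is compact. Comparison with the trivial representation gives
\[
\tfrac12I(\vv;\omega)\leq h(\vy)-h(\vy\mid\omega)\leq h(\vy)-h(\tau\vz)\leq\frac{\Var(\vv)}{2\tau^2}.
\]
The last step is the capacity bound for a Gaussian channel.

Now condition on a value of $\omega$. Let $\psi(\vv)$ be any centered function, and let $\bar\psi=\EE[\psi(\vv)\mid\vy]$. Both are bounded. Splitting $\pi_\omega$ equally into $(1\pm\varepsilon\psi)\pi_\omega$ multiplies the density of $\vy$ by $1\pm\varepsilon\bar\psi$. By minimality,
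\[
0\leq\Psi\big((1+\varepsilon\psi)\pi_\omega\big)+\Psi\big((1-\varepsilon\psi)\pi_\omega\big)-2\Psi(\pi_\omega)=\varepsilon^2\big(\tfrac12\EE\psi^2-\EE\bar\psi^2\big)+O(\varepsilon^4).
\]
Thus the map $\psi\mapsto\bar\psi$ has squared norm at most $1/2$ on centered $L^2$ functions. So does its adjoint, which means that $\Var(\EE[\phi(\vy)\mid\vv])\leq\frac12\Var\phi(\vy)$. The law of total variance gives $\Var\phi(\vy)\leq2\,\EE\Var(\phi(\vy)\mid\vv)$. The Gaussian Poincar\'e inequality now yields \eqref{eq:poinc}.

\subsubsection{Proof of Lemma \ref{lem:jensen}}

Set $m=2L+1$ and $s_0=1/(48L^2)$.

\medskip\noindent\textbf{Step 1: the weights.} We construct smooth functions $t_l(s)$, for $-L\leq l\leq L$ and $|s|\leq s_0$, such that
\begin{equation}\label{eq:weights}
|t_l|\leq1,\qquad|\dot t_l|\leq3,\qquad\sum_lt_l(s)=s,\qquad\sum_l\dot t_l\,t_l^{\,i}=0\quad(1\leq i\leq m-1).
\end{equation}
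First solve $\dot t_l=\prod_{j\neq l}t_j/(t_j-t_l)$ with $t_l(0)=l$. The right side is the $l$-th Lagrange basis polynomial of the nodes $(t_j)$, evaluated at zero. Hence $\sum_l\dot t_lf(t_l)=f(0)$ for every polynomial $f$ of degree below $m$. This gives the two identities in \eqref{eq:weights}.

Put $\varepsilon=1/(8L)$. As long as $|t_j-j|\leq\varepsilon$ for all $j$,
\[
|\dot t_l|\leq\frac{(1+\varepsilon)^{2L}(L!)^2}{(1-2\varepsilon)^{2L}(L+l)!\,(L-l)!}\leq2e^{1/4}<3 .
\]
The solution therefore exists and stays in this region for $|s|\leq1/(24L)$. Replacing $t_l(s)$ by $t_l(2Ls)/(2L)$ gives all of \eqref{eq:weights}.

\medskip\noindent\textbf{Step 2: Stein kernels.} We follow the construction of \cite{cfp,fathi}. Let $K=\sqrt2\tau$. For a centered, square-integrable $\psi(\vy)$, inequality \eqref{eq:poinc} shows that the functional $\nabla\phi\mapsto\EE[\psi\phi]$ is well defined and has norm at most $K(\EE\psi^2)^{1/2}$. By the Riesz theorem, there is a vector field $\mathcal T\psi$ with
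\[
\EE[\psi\phi]=\EE\langle\mathcal T\psi,\nabla\phi\rangle,\qquad\EE\|\mathcal T\psi\|^2\leq K^2\,\EE\psi^2 .
\]
Let $T_1(\vy)=\vy-\EE\vy$. Define the tensor field $T_{i+1}$ by applying $\mathcal T$ to each entry of $T_i-\EE T_i$, in an orthonormal basis. Then $\EE\|T_i\|^2\leq K^{2i}d$, where tensors carry the Hilbert--Schmidt norm.

\medskip\noindent\textbf{Step 3: cancellation.} Let $\vy_l=\vv_l+\tau\vz_l$ be $m$ independent copies of $\vy$, and set
\[
\vu(s)=\sum_lt_l(s)(\vy_l-\EE\vv).
\]
By \eqref{eq:weights}, $\sum_lt_l^2$ does not depend on $s$. We may therefore define a constant $\nu_0>0$ by
\[
\nu_0^2=\nu^2-\tau^2\sum_lt_l^2\geq13LA^2\tau^2\geq(m+1)A^2K^2 .
\]
Take a measurable $f$ with $|f|\leq1$, and let $F(\vx)=\EE f(\vx+\nu_0\vz)$. The Hermite expansion of $f(\vx+\nu_0\,\cdot)$ gives $\sum_i\nu_0^{2i}\|\nabla^iF(\vx)\|^2/i!\leq1$. In particular, $\|\nabla^iF\|\leq\sqrt{i!}\,\nu_0^{-i}$ everywhere.

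Apply Step 2 in the variable $\vy_l$, with the other copies held fixed:
\[
\EE\langle T_i(\vy_l),\nabla^iF(\vu)\rangle=\langle\EE T_i,\EE\nabla^iF(\vu)\rangle+t_l\,\EE\langle T_{i+1}(\vy_l),\nabla^{i+1}F(\vu)\rangle .
\]
Iterating this identity and using $\EE T_1=\vo$, we obtain
\begin{align*}
\frac{d}{ds}\EE F(\vu)&=\sum_l\dot t_l\,\EE\langle T_1(\vy_l),\nabla F(\vu)\rangle\\
&=\sum_{i=2}^{m}\Big(\sum_l\dot t_l\,t_l^{\,i-1}\Big)\langle\EE T_i,\EE\nabla^iF(\vu)\rangle+\sum_l\dot t_l\,t_l^{\,m}\,\EE\langle T_{m+1}(\vy_l),\nabla^{m+1}F(\vu)\rangle .
\end{align*}
The first sum vanishes by \eqref{eq:weights}. The second has absolute value at most
\[
3m\sqrt d\,(K/\nu_0)^{m+1}\sqrt{(m+1)!}\leq3m\sqrt d\,A^{-(m+1)}\leq9L\eta .
\]
Consequently, for $|s|\leq s_0$, the vectors $\vu(s)+\nu_0\vz$ and $\vu(0)+\nu_0\vz$ are within $\eta$ in total variation.

\medskip\noindent\textbf{Step 4: the coupling.} The vector $\vu(s)+\nu_0\vz$ has the law of $\nu\vz-s\,\EE\vv+\sum_lt_l(s)\vv_l$. By convexity of $\sD_w$, its distance from $\nu\vz-s\,\EE\vv$ is at most
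\[
\EE\rho\Big(\sum_lt_l\vv_l\Big)\leq m\,\EE\rho(\vv).
\]
Using this at $s$ and at $0$, together with Step 3, gives $\rho(s_0\EE\vv)\leq2m\,\EE\rho(\vv)+\eta$. The lemma follows because $\rho(\EE\vv)\leq48L^2\rho(s_0\EE\vv)$ and $2m\leq6L$.

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

Throughout, $\Lambda=\Lambda(P,P')$, $\cR=\cR_\bGb$ and $\cK=\cK_\bGb$. Let $\|\cdot\|_\cK$ be the norm with unit ball $\cK$, which is dual to $\cR$, and let $\|\cdot\|_*=\|\cdot\|_{\bGb^{-1}}$. Proposition~\ref{prop:R}(c) gives $\|\va\|_*\leq\|\va\|_\cK$.

\medskip\noindent\textbf{Part (a).} Take a coupling with disagreement probabilities at most $1.1\eta$. Apply Lemma~\ref{lem:g}, take expectations, and minimize over the feasible points of \eqref{eq:R}. This gives $\EE|\vb^\top(\vx-\vx')|\leq2.2\,\cR(\vb)$. Hence $|\vb^\top\bd|\leq2.2\,\cR(\vb)$, and
\[
\sqrt{2/\pi}\,\big|\|\vb\|_\bG-\|\vb\|_{\bG'}\big|=\Big|\EE|\vb^\top(\vx-\bmu)|-\EE|\vb^\top(\vx'-\bmu')|\Big|\leq4.4\,\cR(\vb).
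\]
It follows that $\Lambda\leq2.2+4.4\sqrt{\pi/2}<8$.

\medskip\noindent\textbf{Part (b).} We first bound the cost of a shift. Let $\va=\EE[S\vz]\in\cK$ as in \eqref{eq:K}, and let $\vv=\EE[S\vz\mid M]$. Put $X=S\bth^\top\vz$, and let $X'$ be an independent copy. Jensen's inequality and the convexity of $\cosh$ give
\[
\EE e^{\bth^\top(\vv-\va)}\leq\EE e^{X-X'}=\EE\cosh(X-X')\leq\EE\cosh(2X)=e^{2\|\bth\|_\bGb^2}.
\]
Theorem~\ref{th:shift} therefore applies to $\vv/2$. Using it twice, we find $\sD(\cN(\vo,\bGb),\cN(\va,\bGb))\leq q$, where $q=2Q\eta$. Now rescale, add common noise, and split a general shift into equal steps. For all $\va\in\R^d$ and $c>0$, this gives
\begin{equation}\label{eq:shift}
\sD\big(\cN(\vo,\mC),\cN(\va,\mC)\big)\leq\big(1+\|\va\|_\cK/c\big)q\qquad\text{whenever }\mC\succeq c^2\bGb .
\end{equation}

Call a matrix \emph{elementary} if it equals $\va\vh^\top+\vh\va^\top$ with $\|\va\|_\cK\leq1$ and $\|\vh\|_*\leq1$. Let $J=\lceil\log_2(2/\eta)\rceil$. The following lemma is proved at the end of this subsection.

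\begin{lemma}\label{lem:mat}
Let $\mA$ be symmetric of rank $k$, with $|\vb^\top\mA\vb|\leq\lambda\,\cR(\vb)\|\vb\|_\bGb$ for all $\vb$. Then $\mA$ is $6k^3\lambda$ times a sum of $kJ$ elementary matrices.
\end{lemma}

Since $\|\vb\|_\bG+\|\vb\|_{\bG'}\leq\sqrt2\|\vb\|_\bGb$, the lemma applies to $\bG'-\bG$ with $\lambda=\sqrt2\Lambda$. Also, $\|\bd\|_\cK\leq\Lambda$ and $\|\bd\|_*\leq1$. With $m=kJ+1$ and $\alpha=5(1+k)^3(1+\Lambda)$, we can thus write
\[
\bs\Delta:=\tfrac12\bGb-\bG=\tfrac12(\bG'-\bG+\bd\bd^\top)=\alpha\sum_{i=1}^m(\va_i\vh_i^\top+\vh_i\va_i^\top),
\]
with elementary summands.

We move from $\bG$ to $\bGb/2$ along $\mC_s=\bG+s\bs\Delta$, noting that $\mC_s\succeq(s/2)\bGb$ for $0<s\leq1$. Let $0\leq\varepsilon\leq s/(8m\alpha)$. With independent standard normal variables $\zeta_i$, define
\[
\bxi^\pm=\sqrt{\varepsilon\alpha/2}\,\sum_{i=1}^m\zeta_i(\vh_i\pm\va_i).
\]
These vectors satisfy
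\[
\Cov\bxi^+-\Cov\bxi^-=\varepsilon\bs\Delta,\qquad\Cov\bxi^-\preceq2\varepsilon\alpha m\bGb\preceq\tfrac s4\bGb,\qquad\EE\|\bxi^+-\bxi^-\|_\cK\leq\tfrac12\sqrt{ms}.
\]
Put $\mC=\mC_s-\Cov\bxi^-\succeq(s/4)\bGb$. Then $\cN(\vo,\mC_s)$ is the mixture of the laws $\cN(\bxi^-,\mC)$, and $\cN(\vo,\mC_{s+\varepsilon})$ is the mixture of the laws $\cN(\bxi^+,\mC)$. Convexity and \eqref{eq:shift} give
\[
\sD\big(\cN(\vo,\mC_s),\cN(\vo,\mC_{s+\varepsilon})\big)\leq(1+\sqrt m)q .
\]

Start at $s_1=\eta/(\kappa\sqrt{k+1})$. The matrix $\bG^{-1/2}\bs\Delta\bG^{-1/2}$ has rank at most $k+1$ and operator norm at most $\kappa/2$. By \eqref{eq:KL} and Pinsker's inequality, $\cN(\vo,\mC_{s_1})$ is within $\eta$ of $\cN(\vo,\bG)$ in total variation. From $s_1$ we reach $s=1$ in at most $1+16m\alpha\log(1/s_1)$ steps of the above form.

The same argument takes $\bG'$ to $\bGb/2$. At that covariance, \eqref{eq:shift} moves the mean by $\bd$ at a cost of at most $(1+\sqrt2\Lambda)q$. Altogether,
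\[
\sD(P,P')\leq2\eta+2\big(1+16m\alpha\log(1/s_1)\big)(1+\sqrt m)q+(1+\sqrt2\Lambda)q .
\]
Here $m\leq C(1+k)\log N$ and $\log(1/s_1)\leq C\log\kappa\log N$. Absorbing the powers of $\log N$ into $Q$ proves the claim.

\subsubsection{Proof of Lemma \ref{lem:mat}}

We may assume $k\geq1$. We use the dyadic splitting familiar from real interpolation. For $t\in\{1,2^{-1},\ldots,2^{-J}\}$, define
\[
\|\vu\|_{(t)}=\max\{\vb^\top\vu:\ \|\vb\|_\bGb\leq1,\ \cR(\vb)\leq t\}=\min_{\vu=\vh+\va}\big(\|\vh\|_*+t\|\va\|_\cK\big).
\]
The equality is the formula for the dual of a maximum of two norms. Clearly $\|\vu\|_{(t/2)}\leq\|\vu\|_{(t)}$.

Let $W$ be the range of $\mA$. For each $t$, Auerbach's lemma gives a basis $\ve_1,\ldots,\ve_k$ of $W$ with $\|\ve_i\|_{(t)}=1$, whose coordinate functionals have norm one. By the Hahn--Banach theorem, these functionals are given by vectors $\vb_i$ with $\|\vb_i\|_\bGb\leq1$ and $\cR(\vb_i)\leq t$. Applying the hypothesis to $\vb_i\pm\vb_j$, we obtain
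\[
\mA=\sum_{i,j}A_{ij}\ve_i\ve_j^\top,\qquad|A_{ij}|=|\vb_i^\top\mA\vb_j|\leq2\lambda t .
\]

Split each $\ve_i$ optimally as $\vh+\va$, and let $\mR_t$ be a linear map sending each $\ve_i$ to its part $\vh$. For $\vu\in W$,
\begin{equation}\label{eq:Rt}
\|\mR_t\vu\|_*\leq k\|\vu\|_{(t)},\qquad\|\vu-\mR_t\vu\|_\cK\leq k\|\vu\|_{(t)}/t .
\end{equation}
By Proposition~\ref{prop:R}(c), $\|\vu\|_{(1)}=\|\vu\|_*$, and $\|\vu\|_{(t)}=t\|\vu\|_\cK$ for $t\leq\eta/2$. We may therefore take $\mR_1=\mI$ and $\mR_{2^{-J}}=\vo$ without affecting \eqref{eq:Rt}.

The matrix $\mA$ is now the telescoping sum of the $J$ matrices
\[
\mR_t\mA\mR_t^\top-\mR_{t/2}\mA\mR_{t/2}^\top=\sum_{i=1}^k(\va_i\vh_i^\top+\vh_i\va_i^\top),
\]
where, in the basis belonging to $t$,
\[
\va_i=(\mR_t-\mR_{t/2})\ve_i,\qquad\vh_i=\frac12\sum_jA_{ij}(\mR_t+\mR_{t/2})\ve_j .
\]
By \eqref{eq:Rt}, $\|\va_i\|_\cK\leq3k/t$ and $\|\vh_i\|_*\leq2k^2\lambda t$. The product of these bounds is $6k^3\lambda$, as required.

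\section{Supplementary Material}

\subsection{Proof of Proposition \ref{prop:R}}\label{pf:R}

\textbf{Part (a).} To each conditional law of $(M,S)$ given $\vz$, associate the quantities $\pi_U=\PP(M=U)$ and $\va^U=\EE[S\vz1_{M=U}]$, for $U\subseteq[d]$. The conditional laws form a weakly compact convex subset of an $L^2$ space. The resulting arrays $(\pi_U,\va^U)$ therefore form a compact convex set in finite dimension. The objective in \eqref{eq:R} is the maximum over this set of
\[
\eta\sum_j\gamma_j+\sum_U\big((\vu^U)^\top\va^U-\gamma(U)\pi_U\big).
\]
Sion's minimax theorem lets us take the infimum over $(\vu^U)$ and $(\gamma_j)$ first. It equals $-\infty$ unless \eqref{eq:K} holds, and equals $\vb^\top\sum_U\va^U=\vb^\top\EE[S\vz]$ otherwise. The constraints \eqref{eq:K} are closed and linear in the array, and are preserved when $S$ changes sign. This proves (a).

\medskip\noindent\textbf{Part (b).} For the lower bound, draw $M$ independently of $\vz$. Let $S$ be the sign of $\vb_M^\top(\vz_M-\EE[\vz_M\mid\vz_{M^c},M])$, with a fair coin when this vanishes. Given $M$, the sign is independent of $\vz_{M^c}$, so \eqref{eq:K} holds. Moreover,
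\[
\EE[S\vb^\top\vz\mid M]=\sqrt{2/\pi}\,\|\vb_M\|_{\bG/\bG_{M^cM^c}} .
\]

For the upper bound, call $j$ heavy if $|b_j|\Gamma_{jj}^{1/2}>\|\vb\|_\bG$. Let $\zeta_j=\vb^\top\vz$ for heavy $j$ and $\zeta_j=b_jz_j$ otherwise, and let $s_j$ be the standard deviation of $\zeta_j$. Take $\vu^M=\vb$ if $M$ contains a heavy index, and take $\vb_M$ padded with zeros otherwise. Then $|\vz^\top\vu^M|\leq\sum_{j\in M}|\zeta_j|$. With $\gamma_j=s_j\sqrt{2\log(1/\eta)}$,
\[
\EE g(\vz)\leq\sum_j\EE\max(|\zeta_j|-\gamma_j,0)\leq\eta\sum_js_j .
\]
Adding $\eta\sum_j\gamma_j$ gives the stated bound.

\medskip\noindent\textbf{Part (c).} For the lower bound, use (b) with $M=[d]$ with probability $\eta$, and $M=\emptyset$ otherwise. For the upper bound, take $\vu^M=\vb$ and $\gamma_j=0$. Together with (a), these bounds show that $\cR_\bG$ is a norm. Convexity of $g$ makes the radius nondecreasing in $\bG$, and rescaling the weights gives $\cR_{\lambda^2\bG}=\lambda\cR_\bG$. The claims about $\eta$ follow from \eqref{eq:R} and $g\geq0$.

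\subsection{Proof of Theorem \ref{th:minimax}}\label{pf:minimax}

For the mean, $\bGb=2\bG+\bd\bd^\top\preceq(2+4B^2)\bG$, and the covariances coincide.

For regression, a score $\vb=(\va,t)$ has $\|\vb\|_{\bG_\bbeta}^2=\|\va+t\bbeta\|_\bS^2+t^2\sigma^2$. Hence $\|\vb\|_{\bG_{\bbeta'}}\leq(1+2B)\|\vb\|_{\bG_\bbeta}$. The two covariances differ only in their last row and column, so their difference has rank at most two. Scores with $t=0$ contribute zero to \eqref{eq:Lambda}, and the others can be scaled to the form $(-\bth,1)$.

In both problems, then, A.1 holds with $\kappa=B^5$, and compatibility is exactly the condition $\Lambda\leq100$. Theorem~\ref{th:est} gives the first inequality. By Theorem~\ref{th:main}(b), every compatible pair is $(Q\eta\log B)$-confusable, after enlarging the constant in $Q$. The two-point argument of Section~\ref{sec:PS} gives the second inequality.

\subsection{Proof of Theorem \ref{th:local}}\label{pf:local}

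\textbf{Upper bounds.} Let $\bGb$ belong to $(P,\hat P)$, and let $\lambda$ be the least positive number with $\bGb\preceq\lambda^2\bG$. Choose $\vb$ with $\|\vb\|_\bG=1$ and $\|\vb\|_\bGb=\lambda$. By Proposition~\ref{prop:R}(c),
\[
\lambda\leq1+\|\vb\|_{\hat\bG}+|\vb^\top(\hat\bmu-\bmu)|\leq2+100\lambda r .
\]
Hence $\lambda\leq4$. For every $\vb$, it follows that
\begin{equation}\label{eq:loc}
|\vb^\top(\hat\bmu-\bmu)|+\big|\|\vb\|_{\hat\bG}-\|\vb\|_\bG\big|\leq4\Lambda(P,\hat P)\,\cR_\bG(\vb)\leq400r\|\vb\|_\bG .
\end{equation}
This proves the upper bound in (a).

For (b), use the whitening map $\mT(\vx,y)=(\bS^{-1/2}\vx,(y-\vx^\top\bbeta)/\sigma)$. By \eqref{eq:loc}, $\mT\hat\bG\mT^\top\succeq\mI/4$ and $\|\mT\hat\bG\mT^\top-\mI\|\leq1000r$ in operator norm. Under $\hat P$, the regression vector of the last whitened coordinate on the others is $\bS^{1/2}(\hat\bbeta-\bbeta)/\sigma$. Its norm is therefore at most $4000r$.

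\medskip\noindent\textbf{Lower bounds.} Let $Q_1$ have the form \eqref{eq:Q} with a large constant $C_1$, and put $\eta_1=\eta/Q_1$. Replacing $\eta$ by $\eta_1$ multiplies $\sqrt{\log N\log\log N}$ by $O(\sqrt{C_1\log C_1})$, which is $o(C_1)$. For a large universal $C_1$, Theorem~\ref{th:main}(b) at the budget $\eta_1$ thus has the following consequence. Any pair with separation at most $2$ at that budget, $k\leq2$ and $\kappa\leq3$ is $\eta$-confusable.

For (a), choose $\va\in\cK_\bG(\eta_1)$ with $\vb^\top\va=\cR_\bG(\vb;\eta_1)\geq\cR_\bG(\vb;\eta)/Q_1$, and set $\bmu'=\bmu+\va$. Since $\|\va\|_{\bG^{-1}}\leq1$, this pair has $\kappa\leq3$. It also has $k=0$ and separation at most $1$.

For (b), choose $\va\in\cK_\bG(\eta_1)$ with the largest norm $r_1=\|\va\|_{\bG^{-1}}$. By Proposition~\ref{prop:R}, $r/Q_1\leq r_1\leq r$. Write $\mT\va=(\va_1,a_2)\in\R^p\times\R$. Let $\mT\vh$ be the last coordinate vector if $\|\va_1\|\geq|a_2|$, and the first coordinate vector otherwise. Put $\bG'=\bG+\va\vh^\top+\vh\va^\top$. Then $(1-2r)\bG\preceq\bG'\preceq(1+2r)\bG$, and
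\[
\big|\|\vb\|_{\bG'}-\|\vb\|_\bG\big|\leq\frac{2|\vb^\top\va|\,|\vb^\top\vh|}{\|\vb\|_\bG}\leq2\cR_\bG(\vb;\eta_1).
\]
So $\cN(\vo,\bG')$ is $\eta$-confusable with $P$. Under this law, the covariance of the last whitened coordinate with the others has norm at least $r_1/\sqrt2$. Consequently,
\[
\|\bbeta'-\bbeta\|_\bS\geq\frac{\sigma r_1}{\sqrt2(1+2r)}\geq\frac{\sigma r}{2Q_1}.
\]

\subsection{Proof of Proposition \ref{prop:ex}}\label{pf:ex}

\textbf{Part (a).} We use the one-coordinate-at-a-time coupling of \cite{ddklp}. Let $\delta_j=\eta\varsigma_j\,\mathrm{sign}(b_j)$. Shifting the $j$-th mean by $\delta_j$ preserves the law of the other coordinates, and moves the conditional law of $x_j$ by at most $\eta$ in total variation. Gluing these $d$ couplings gives $\sD(P,\cN(\bmu+\bd,\bG))\leq\eta$. Theorem~\ref{th:main}(a) and \eqref{eq:loc} yield $\eta\sum_j\varsigma_j|b_j|\leq32\cR_\bG(\vb)$. Maximizing over $\|\vb\|_\bG\leq1$ gives the bound on $r$.

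\medskip\noindent\textbf{Part (b).} Let $\vb_0=(-\bbeta,1)/\sigma$ and $V=\sum_j\min(1,|\beta_j|/\sigma)$. Every $\vb$ with $\|\vb\|_\bG\leq1$ has the form $(\bth,0)+t\vb_0$, where $\|\bth\|^2+t^2\leq1$. Applying Proposition~\ref{prop:R}(b) to the two terms gives
\[
r\leq\eta\big(1+\sqrt{2\log(1/\eta)}\big)(\sqrt p+V+1).
\]

For the lower bound, note that $\varsigma_j=(1+\beta_j^2/\sigma^2)^{-1/2}$ for $j\leq p$. Part (a) with $\vb_0$ gives $r\geq\eta V/(32\sqrt2)$, which suffices if $V\geq p/2$. Otherwise, at least half of the indices have $|\beta_j|\leq\sigma$. Part (a) with $(\bs1/\sqrt p,0)$ then also gives $r\geq\eta\sqrt{p/8}/32$. The two bounds together imply $r\geq r_0/C$.

\begin{thebibliography}{99}
\bibitem{rigid} A. Aghasi, M. J. Feizollahi and S. Ghadimi. RIGID: Robust linear regression with missing data. arXiv:2205.13635, 2022.
\bibitem{alqallaf} F. Alqallaf, S. Van Aelst, V. J. Yohai and R. H. Zamar. Propagation of outliers in multivariate data. \emph{Annals of Statistics}, 37, 2009.
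\bibitem{agkn} V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
\bibitem{austin} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publications math\'ematiques de l'IH\'ES}, 128, 2018.
\bibitem{cfp} T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 55, 2019.
\bibitem{ddklp} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242, 2025.
\bibitem{elalaoui} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.
\bibitem{fathi} M. Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703, 2018.
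\bibitem{hst} D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
\bibitem{liu} Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. \emph{International Conference on Machine Learning}, 2021. arXiv:2002.04137.
\bibitem{ma} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{rubin} D. B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.
\bibitem{verchand} K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
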